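# Regularized Risk Minimization by Cutting Planes: Beating the Smoothing Rate with a Subgradient Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bundle methods train a linear SVM from $O(\kappa)$ values and subgradients of the empirical risk, where $\kappa=R^2/(\lambda\epsilon)$. Nesterov's smoothing needs only $O(\sqrt\kappa)$ gradients, but it must open up the loss. We show that the weaker oracle is not the obstacle. For every average of convex Lipschitz losses of a linear predictor, $\tilde O(\kappa^{(1+\sqrt{17})/12})\le\tilde O(\kappa^{0.427})$ subgradient calls suffice in any dimension. This is polynomially below the smoothing rate. For non-decomposable risks, such as those of multivariate performance scores, we determine the complexity up to logarithms for every design matrix. Its worst case is $\tilde\Theta(\sqrt\kappa)$. The main tool is an inequality that reduces one accelerated step on the smoothed risk to a smaller instance of the original nonsmooth problem.

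## 1 Introduction

Linear support vector machines (SVMs) and many related models are trained by regularized risk minimization (RRM):
$$\min_{w\in\mathbb R^p}\ J(w):=\frac\lambda2\|w\|^2+F(w).\tag{1}$$
Here $F$ is the empirical risk of a linear predictor on examples $x_1,\dots,x_n$ with $\frac1n\sum_i\|x_i\|^2\le R^2$. For the SVM, $F(w)=\frac1n\sum_i[1-y_i\langle x_i,w\rangle]_+$. The cost of an $\epsilon$ accurate solution is governed by
$$\kappa:=R^2/(\lambda\epsilon).$$
We seek bounds that are independent of $p$ and at most polylogarithmic in $n$.

Cutting plane and bundle methods [1, 2] see $F$ only through a routine that returns its value and one subgradient. They apply to any loss and need $O(\kappa)$ calls. Their $1/\epsilon$ rate is tight [3, 4], and Saha et al. [3] expected their lower bound to extend to all primal subgradient solvers. For arbitrary convex Lipschitz functions it does [5].

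Zhang, Saha and Vishwanathan [6] therefore advocate smoothing the risk [7] and running an accelerated gradient method (AGM). For the SVM this takes $\tilde O(\sqrt\kappa)$ iterations. The price is a new oracle for each loss. For the $F_1$ score, for example, they design a dynamic program to compute the smoothed gradient.

It is natural to attribute the gap between $\kappa$ and $\sqrt\kappa$ to the oracle. We show that this explanation is wrong for linear models.

Our main result (Theorem 9) concerns decomposable risks, including the hinge loss. A randomized method solves (1) with
$$\tilde O\big(\kappa^{(1+\sqrt{17})/12}\big)$$
calls to the bundle method's oracle. It never sees an individual example or loss. To our knowledge, the best previous dimension-free bound in this model was $O(\kappa)$.

Our second result (Theorems 2 and 3) covers every Lipschitz convex function of the vector of predictions. Up to logarithms, the complexity is an explicit effective dimension of the data, which never exceeds $\sqrt\kappa$. Decomposable risks are therefore strictly easier than general multivariate ones.

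| Risk | Oracle | Calls | Source |
|---|---|---|---|
| any convex Lipschitz | subgradient | $\Theta(\kappa)$ | [2, 5] |
| hinge | smoothed gradient | $\tilde O(\kappa^{1/2})$ | [6, 7] |
| multivariate | subgradient | $\tilde\Theta(\kappa^{1/2})$ | Theorems 2, 3 |
| decomposable | subgradient | $\tilde O(\kappa^{0.427})$ | Theorem 9 |

*Table 1: Worst-case dimension-free bounds for (1).*

The main result combines three ingredients.

1. Averaging $F$ along one random line smooths all the losses at once.
2. After $m-1$ calls, a tangent plane of the smoothed risk is dominated, up to a small error, by a known affine function plus $F/m$. An accelerated step thus becomes a problem of the original type with a smaller risk, which we solve recursively.
3. Few directions have high curvature. A center of gravity method with a Gaussian weight handles them.

Several earlier ideas enter these steps. The center of gravity method is classical [5, 8]. Randomized smoothing [9, 10] also uses only subgradients. It reduces the number of parallel rounds, but its worst-case total remains of order $\kappa$. Smoothing along a line $\xi$ gives example $i$ the width $|\langle x_i,\xi\rangle|$, which has the same form as the data-dependent prox weights of [6]. Our accelerated step is the standard one [6, 11]. Treating a small nonsmooth term in an inner loop is the idea of gradient sliding [12].

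Separating off the directions of high curvature has been used with stronger oracles. It gives the exponent $1/3$ for quadratics of bounded trace [13], and $\tilde O(\epsilon^{-2/3})$ matrix-vector products for hard-margin SVMs [14].

The work closest to Theorem 2 is that of Bullins et al. [15]. They beat the subgradient rate when the feasible set is small relative to the set of possible subgradients, with Sobolev ellipsoids as an example. There both sets are given. Here the ellipsoid containing the subgradients depends on the data and is unknown to the solver.

**Outline of the paper.** Section 2 fixes the model. Section 3 develops Gaussian cutting planes and settles the multivariate case. Section 4 proves the main theorem, and Section 5 gives applications. Appendix A lists the facts on Gaussian measures that we use.

## 2 Preliminaries

### 2.1 The oracle and two classes of risks

A call at $w\in\mathbb R^p$ returns $F(w)$ and an arbitrary $g\in\partial F(w)$. The affine minorant $F(w)+\langle g,\cdot-w\rangle$ is the *cut* at $w$. The solver knows $\lambda,\epsilon,R$ and $n$, but not the examples. Only oracle calls are counted.

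**Definition.** A convex function $F:\mathbb R^p\to\mathbb R$ is a *multivariate risk* if each of its subgradients has the form $\frac1n\sum_i\alpha_ix_i$ with $\frac1n\sum_i\alpha_i^2\le1$. It is a *decomposable risk* if
$$F(w)=\frac1n\sum_{i=1}^n\phi_i(\langle x_i,w\rangle)$$
with each $\phi_i:\mathbb R\to\mathbb R$ convex and 1-Lipschitz.

The first class contains every convex function of $(\langle x_i,w\rangle)_i$ that is 1-Lipschitz in the root mean square norm. In particular, it contains the second class.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\frac1n\sum_ix_ix_i^\top$, padded with zeros. Let $e_1,e_2,\dots$ be orthonormal eigenvectors. Define
$$k_*:=\max\{k\ge1:\ \sigma_k>2k\lambda\epsilon\},$$
with $k_*=0$ if there is no such $k$. Since $k\sigma_k\le R^2$, we have $k_*\le\sqrt{\kappa/2}$.

**Property 1.** Every subgradient of a multivariate risk has norm at most $R$ and lies within distance $\sqrt{\sigma_{k+1}}$ of $\operatorname{span}(e_1,\dots,e_k)$.

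Indeed, Cauchy–Schwarz gives $\langle g,h\rangle^2\le\frac1n\sum_i\langle x_i,h\rangle^2$ for every $h$.

### 2.2 Normalization and stages

For the upper bounds we rescale $w$ by $R/\lambda$ and $J$ by $R^2/\lambda$. This preserves both classes and $k_*$, and gives $\lambda=R=1$ and $\epsilon=1/\kappa$. The minimizer $w^*$ then satisfies $\|w^*\|\le1$ and $J(0)-J(w^*)\le1/2$. So we may assume $\kappa\ge2$.

Both solvers work in stages. A stage starts from a point $c$ with a known bound
$$J(c)-J(w^*)\le\Delta,\qquad \epsilon<\Delta\le1/2,$$
and reduces this bound by a constant factor. The first stage has $c=0$ and $\Delta=1/2$. Put $r:=\sqrt{2\Delta}$. Strong convexity gives
$$\|c-w^*\|\le r,\qquad \kappa^{-1/2}\le r\le1,\qquad \|c\|\le2.\tag{2}$$

**Notations.** All norms are Euclidean. The notation $\tilde O$ hides powers of $\log(2\kappa n)$. The letter $C$ denotes a sufficiently large absolute constant.

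## 3 Gaussian Cutting Planes

The classical center of gravity method pays for every dimension. With a Gaussian weight, it pays only for the directions in which the cuts are large.

**Algorithm 1: Gaussian cutting planes.** The input is $c$, $r$ and positive integers $k,\Lambda$.

1. Set $\gamma=N(c,\frac{r^2}{k}I)$, $P_0=\mathbb R^p$ and $T=3k\Lambda$.
2. For $t=1,\dots,T$:
   - Let $z_t$ be the mean of $\gamma$ conditioned on $P_{t-1}$.
   - Receive a vector $g_t\ne0$.
   - Set $P_t=\{w\in P_{t-1}:\langle g_t,w-z_t\rangle\le0\}$.

**Lemma 1.** *Suppose $e^\Lambda\ge4T$.*

*(i) For all $t$, $\|z_t-c\|\le r\sqrt{7\Lambda}$.*

*(ii) Suppose $\delta>0$ and a subspace $U$ of dimension at most $k$ satisfy, for all $t$,*
$$\|g_t\|\le\frac{e^\Lambda\delta}{20r},\qquad \operatorname{dist}(g_t,U)\le\frac\delta r\sqrt{\frac{k}{8\Lambda}}.$$
*Then for every $w$ with $\|w-c\|\le r$, some $t$ has $\langle g_t,z_t-w\rangle<\delta$.*

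*Proof.* By Fact A1, each halfspace with $z_t$ on its boundary contains between $1/3$ and $2/3$ of the mass of $P_{t-1}$. Hence $3^{-t}\le\gamma(P_t)\le(2/3)^t$.

For (i), the halfspace $\{w:\langle w-z_t,z_t-c\rangle\ge0\}$ has mass at least $3^{-T}$. By Fact A3 its mass is at most $\exp(-k\|z_t-c\|^2/(2r^2))$. So $\|z_t-c\|^2\le6r^2\Lambda\ln3\le7\Lambda r^2$.

For (ii), suppose $\langle g_t,z_t-w\rangle\ge\delta$ for all $t$. Then $P_T\supseteq w+B$, where
$$B:=\{h:\ |\langle g_t,h\rangle|\le\delta\ \text{ for all }t\}.$$
Let $h\sim N(0,\frac{r^2}kI)$, and split it into independent parts $h_U\in U$ and $h_\perp\perp U$.

If every coordinate of $h_U$ in an orthonormal basis of $U$ is at most $10e^{-\Lambda}r/\sqrt k$ in absolute value, then $|\langle g_t,h_U\rangle|\le\delta/2$ for all $t$. Since $e^\Lambda\ge12$, Fact A3 shows that this event has probability at least $(6e^{-\Lambda})^k$.

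Each $\langle g_t,h_\perp\rangle$ has variance at most $\delta^2/(8\Lambda)$. So all of them are at most $\delta/2$ in absolute value with probability at least $1-2Te^{-\Lambda}\ge1/2$.

The set $B$ is symmetric, so Fact A2 gives
$$\gamma(P_T)\ge\tfrac12e^{-k/2}(6e^{-\Lambda})^k\ge e^{-k\Lambda}.$$
This contradicts $\gamma(P_T)\le(8/27)^{k\Lambda}$. ∎

The algorithm does not need to know $U$, and $U$ may depend on the whole run.

**Theorem 2.** *For multivariate risks, a deterministic method that is given $k_*$ finds an $\epsilon$ accurate solution with $O(k_*\log^3\kappa+\log^4\kappa)$ calls. Any upper bound on $k_*$ that is at most $\sqrt\kappa$ may replace it. In particular, $\tilde O(\sqrt\kappa)$ calls suffice with no knowledge of the spectrum.*

*Proof.* In each stage run Algorithm 1 with
$$\Lambda=\lceil C\ln\kappa\rceil,\qquad k=256\Lambda(k_*+1+7\Lambda).$$
Let $g_t\in\partial J(z_t)$ be $z_t$ plus the oracle's subgradient. If $g_t=0$, then $z_t$ is optimal and we stop.

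Put $\delta=\Delta/2=r^2/4$ and $U=\operatorname{span}(c,e_1,\dots,e_{k_*})$. We have $\sigma_{k_*+1}\le2(k_*+1)\epsilon\le(k_*+1)r^2$. Property 1 and Lemma 1(i) therefore give
$$\operatorname{dist}(g_t,U)\le r\sqrt{k_*+1}+r\sqrt{7\Lambda}\le\frac r4\sqrt{\frac k{8\Lambda}}.$$
By (2), $\|g_t\|\le3+\sqrt{7\Lambda}$. For large $C$ this is at most $e^\Lambda r/80$, and also $e^\Lambda\ge4T$.

By Lemma 1(ii), some $t$ has $J(z_t)-J(w^*)\le\langle g_t,z_t-w^*\rangle<\Delta/2$. Start the next stage from the best $z_t$. There are $O(\log\kappa)$ stages of $3k\Lambda$ calls each. ∎

### 3.1 A matching lower bound

The bound is tight for every design. The proof is the standard sign guessing argument [5, 16], carried out in the leading eigenspace.

**Theorem 3.** *Fix any examples $x_1,\dots,x_n$, even known to the solver. A randomized method that solves (1) to accuracy $\epsilon$ with probability at least $1/2$, for every multivariate risk, needs at least $k_*/4-1$ calls.*

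*Proof.* Let $k=k_*\ge1$. Draw $s\in\{\pm1\}^k$ uniformly and set
$$F_s(w)=\sqrt{\sigma_k}\,\max_{j\le k}s_j\langle e_j,w\rangle.$$
The vector $s_j\sqrt{\sigma_k}\,e_j$ equals $\frac1n\sum_i\alpha_ix_i$ for $\alpha_i=s_j\sqrt{\sigma_k}\langle x_i,e_j\rangle/\sigma_j$. These coefficients have mean square $\sigma_k/\sigma_j\le1$. So $F_s$ is a multivariate risk.

At $w=-\frac{\sqrt{\sigma_k}}{\lambda k}\sum_js_je_j$, the objective equals $-\sigma_k/(2\lambda k)<-\epsilon$. Hence every $\epsilon$ accurate point has $F_s(w)<0$.

The oracle inspects the indices in decreasing order of $|\langle e_j,w\rangle|$, and reveals each inspected sign. It stops at the first $j$ with $s_j\langle e_j,w\rangle\ge0$, which attains the maximum. If there is no such $j$, it has revealed all the signs. In both cases its answer is determined by the revealed signs.

Each newly revealed sign stops the scan with probability at least $1/2$. So a call reveals at most two new signs in expectation. Treat the output as one more call. Success requires all $k$ signs to be revealed, so after $T$ calls it has probability at most $2(T+1)/k$. ∎

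Designs with $\sigma_1=\dots=\sigma_k=R^2/k$ and $k\approx\sqrt\kappa/2$ give the worst case $\Omega(\sqrt\kappa)$.

### 3.2 Notes on the computations

The point $z_t$ lies in $c+\operatorname{span}(g_1,\dots,g_{t-1})$. Computing it is thus a problem in dimension less than $t$, and needs no oracle calls. The proof of Lemma 1 uses only the $1/3$–$2/3$ balance of halfspaces through $z_t$. Approximate means obtained by sampling, as in [8], therefore suffice.

## 4 Accelerated Cutting Planes for Decomposable Risks

From now on $F$ is decomposable and $\lambda=R=1$. Examples with $x_i=0$ contribute only a constant, and we omit them from all sums. Let
$$\beta:=\frac{1+\sqrt{17}}4,\qquad\text{so that}\qquad\beta\Big(\frac32-\beta\Big)=\beta-1.\tag{3}$$

### 4.1 Smoothing along a line

For a vector $\xi$, define
$$b_i:=|\langle x_i,\xi\rangle|,\qquad Q(h):=\frac1n\sum_i\frac{\langle x_i,h\rangle^2}{b_i}.$$
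The quadratic form $Q$ appears only in the analysis.

**Lemma 4.** *Let $\xi\sim N(0,I/400)$. With probability at least $7/8$, all $b_i$ are positive and*
$$\frac1n\sum_ib_i\le1,\qquad \operatorname{tr}Q\le S:=1000\ln(25n).\tag{4}$$

*Proof.* Write $b_i=\|x_i\||N_i|/20$ with $N_i$ standard normal, and note that $\frac1n\sum_i\|x_i\|\le1$. By Markov's inequality, the first bound fails with probability at most $0.04$.

With probability at least $0.968$, all $|N_i|\ge1/(25n)$. Moreover,
$$\mathbb E\big[|N_i|^{-1};\ |N_i|\ge1/(25n)\big]\le2\ln(25n).$$
Since $\operatorname{tr}Q=\frac{20}n\sum_i\|x_i\|/|N_i|$, Markov's inequality bounds the remaining failure probability by $0.04$. ∎

We draw $\xi$ once and assume (4) until the end of the section. For $\mu>0$ put
$$F_\mu(w):=\frac1{2\mu}\int_{-\mu}^\mu F(w+s\xi)\,ds.$$

**Property 2.** The function $F_\mu$ is convex and differentiable, $F\le F_\mu\le F+\mu/2$, and
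$$F_\mu(u+h)\le F_\mu(u)+\langle\nabla F_\mu(u),h\rangle+\frac{Q(h)}{2\mu}.$$

The first claims follow from Jensen's inequality and (4). For the last, the $i$-th smoothed loss has derivative $\frac{\phi_i(t+\mu b_i)-\phi_i(t-\mu b_i)}{2\mu b_i}$, which is $1/(\mu b_i)$-Lipschitz in $t$.

**Property 3.** If $\ell$ is a cut at $u$, then $F(u+h)\le\ell(u+h)+2\sqrt{Q(h)}$.

Indeed, the difference is at most $\frac2n\sum_i|\langle x_i,h\rangle|$. Now apply Cauchy–Schwarz and (4).

### 4.2 A model that dominates the tangent plane

The oracle does not give $\nabla F_\mu$, and a quadrature error in this gradient would accumulate in AGM. The next lemma replaces that error by a multiple of $F$ itself.

Fix $u$ and an integer $m\ge1$. For $j=1,\dots,m-1$, let $\ell_j$ be the cut at $u+\mu(2j/m-1)\xi$. Define
$$F^u:=\frac1m\sum_{j=1}^{m-1}\ell_j+\frac1mF.$$

**Lemma 5.** *For all $w$,*
$$F_\mu(u)+\langle\nabla F_\mu(u),w-u\rangle-3\mu\ \le\ F^u(w)\ \le\ F(w).$$

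*Proof.* The upper bound holds because cuts are minorants. For the lower bound, fix one example and drop its index.

Let $t=\langle x,u\rangle$ and $t_j=t+\mu b(2j/m-1)$ for $j=0,\dots,m$. By the sum rule for subgradients, this example contributes to the $m-1$ cuts one tangent line of $\phi$ at each of $t_1,\dots,t_{m-1}$. The order is reversed if $\langle x,\xi\rangle<0$, which does not affect the sum. Let $\alpha_j\in\partial\phi(t_j)$ be the slopes of these lines.

Let $\pi_j$ be the secant slope of $\phi$ on $[t_{j-1},t_j]$. The smoothed loss has derivative $\bar\pi=\frac1m\sum_{j=1}^m\pi_j$ at $t$. By convexity the slopes interlace:
$$\pi_1\le\alpha_1\le\pi_2\le\dots\le\alpha_{m-1}\le\pi_m.$$
Therefore
$$\alpha_\circ:=\sum_{j=1}^m\pi_j-\sum_{j=1}^{m-1}\alpha_j\ \in\ [\pi_1,\pi_m].$$
So $\alpha_\circ$ is a subgradient of $\phi$ at some point of $[t_0,t_m]$. Bound the copy of $\phi$ in $F/m$ from below by the tangent line with this slope.

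We now have $m$ tangent lines whose average slope is exactly $\bar\pi$. Each touches $\phi$ within distance $\mu b$ of $t$, so its value at $t$ is at least $\phi(t)-2\mu b$. Averaging over the lines and the examples gives
$$F^u(w)\ge F(u)-2\mu+\langle\nabla F_\mu(u),w-u\rangle.$$
Finally, $F(u)\ge F_\mu(u)-\mu/2$. ∎

We use this model in an accelerated scheme for $\Phi=\Omega+\theta F$. Here $\theta>0$, and $\Omega$ is a known convex function with $L$-Lipschitz gradient. Fix a tolerance $\eta>0$ and set $\mu=\eta/(3\theta)$.

The state consists of an anchor $z$ and an iterate $v_j$, with $v_0$ equal to the initial anchor. A *round* computes
$$\tau_j=\frac2{j+2},\qquad u=(1-\tau_j)v_j+\tau_jz,\qquad \Phi^u=\Omega(u)+\langle\nabla\Omega(u),\cdot-u\rangle+\theta F^u.\tag{5}$$
It costs $m-1$ calls. Note that $\Phi^u\le\Phi$, and that
$$\Phi^u=a^u+(\theta/m)F$$
for a known affine function $a^u$.

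If we find $h$ with $\Phi^u(z+h)\le\eta$, we take a *serious step*: set $h_j=h$ and $v_{j+1}=u+\tau_jh$, and increase $j$. Between rounds, the anchor may be moved arbitrarily.

**Lemma 6.** *After $K$ serious steps, $v_K$ is a convex combination of the accepted points $z+h$, and*
$$\Phi(v_K)\le2\eta+\frac2{K^2}\sum_{j<K}\Big(\frac{3\theta^2}\eta Q(h_j)+L\|h_j\|^2\Big).$$

*Proof.* The first claim follows from $v_{j+1}=(1-\tau_j)v_j+\tau_j(z+h_j)$ and $\tau_0=1$.

Let $f=\Omega+\theta F_\mu\ge\Phi$, and let $\bar\ell$ be its tangent plane at $u$. Then $\bar\ell(v_j)\le f(v_j)$. By Lemma 5, $\bar\ell(z+h_j)\le\Phi^u(z+h_j)+\eta\le2\eta$. Property 2 gives
$$f(v_{j+1})\le(1-\tau_j)f(v_j)+2\tau_j\eta+\frac{\tau_j^2}2\Big(\frac{3\theta^2}\eta Q(h_j)+L\|h_j\|^2\Big).$$
Put $A_j=j(j+1)/2$. Then
$$A_{j+1}(1-\tau_j)=A_j,\qquad A_{j+1}\tau_j=A_{j+1}-A_j,\qquad A_{j+1}\tau_j^2\le2.$$
Multiply by $A_{j+1}$, sum over $j$, and use $A_K\ge K^2/2$. ∎

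### 4.3 Minimizing the model recursively

Fix a subspace $V$, with orthogonal projection $\Pi$, and a number $G>0$. We think of $G^2$ as a guessed bound for $Q$ on unit vectors of $V$.

The procedure $\mathrm{Probe}(a,\theta,z_0,r,\delta)$ works on $\Phi=a+\theta F$, where $a$ is affine. It must return one of three objects.

- **A step:** a vector $h\in V$ with $\|h\|\le2r$ and $\Phi(z_0+h)\le\delta$.
- **A certificate:** a function $\ell=a+\theta\cdot(\text{a convex combination of cuts})$ with $\ell(z_0)\ge r\|\Pi\nabla\ell\|$. Equivalently, $\ell\ge0$ on the ball $\mathcal B=\{z_0+h:h\in V,\ \|h\|\le r\}$.
- **A curved direction:** a random unit vector $d\in V$ with $\mathbb E\,Q(d)>G^2$, conditionally on everything before its draw.

The difficulty of the task is measured by $q:=\theta Gr/\delta$.

**Algorithm 2: Probe.**

1. If $q\le1/2$, call the oracle at $z_0$ and let $\ell=a+\theta\cdot(\text{cut at }z_0)$.
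   - If $\ell$ is a certificate, return it.
   - Otherwise put $h=-r\,\Pi\nabla\ell/\|\Pi\nabla\ell\|$, or $h=0$ if $\Pi\nabla\ell=0$.
   - If $\Phi(z_0+h)\le\delta$, return the step $h$. If not, return the direction $h/r$.
2. If $q>1/2$, set $K=\lceil14q\rceil$, $m=\lceil3q^{\beta-1}\rceil$, $\rho=r/\sqrt K$, $\eta=\delta/4$ and $z=z_0$.
3. Repeat rounds (5) with $\Omega=a$. In each round call $\mathrm{Probe}(a^u,\theta/m,z,\rho,\eta)$.
   - On a curved direction, return it.
   - On a step, take a serious step.
   - On a certificate $\ell$, put $g=\Pi\nabla\ell$. If $g=0$, return $\ell$. Otherwise take a *null step*: replace $z$ by the projection of $z-\rho g/\|g\|$ onto $\mathcal B$.
4. After $K$ null steps, return the average of their certificates, with weights proportional to $1/\|g\|$.
5. After $K$ serious steps, return the step $v_K-z_0$ if $\Phi(v_K)\le\delta$. Otherwise return the direction $h_j/\|h_j\|$, drawing $j$ with probability proportional to $\|h_j\|^2$.

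**Lemma 7.** *Algorithm 2 terminates, and its output has the required property.*

*Proof.* Suppose $q\le1/2$ and $\ell$ is not a certificate. Then $\ell(z_0+h)<0$, so Property 3 gives $\Phi(z_0+h)<2\theta\sqrt{Q(h)}$. If $\Phi(z_0+h)>\delta$, then $h\ne0$ and
$$Q(h/r)>\frac{G^2}{4q^2}\ge G^2.$$

Now suppose $q>1/2$. The recursive calls have difficulty
$$q'=\frac{4q}{m\sqrt K}\le\frac12q^{3/2-\beta}.\tag{6}$$
Since $0<3/2-\beta<1/4$, the recursion reaches the base case after $O(\log\log(q+4))$ levels. We use induction on the number of levels.

A certificate for the model has the required form for $\Phi$, by the definition of $F^u$. Convex combinations preserve this form. If $g=0$, then $\ell$ is constant and nonnegative on $\mathcal B$.

Consider a null step from $z$ to $z^+$, and let $w\in\mathcal B$. Since $\ell(z)\ge\rho\|g\|$,
$$\|z^+-w\|^2\le\|z-w\|^2-2\rho\,\frac{\ell(z)-\ell(w)}{\|g\|}+\rho^2\le\|z-w\|^2-\rho^2+2\rho\,\frac{\ell(w)}{\|g\|}.$$
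Sum over the $K$ null steps. Because $\|z_0-w\|^2\le r^2=K\rho^2$, we obtain $\sum\ell(w)/\|g\|\ge0$. So line 4 returns a certificate.

In line 5, every accepted point lies in $z_0+V$ within distance $r+2\rho\le2r$ of $z_0$. Hence so does $v_K$. Also $\sum_j\|h_j\|^2\le4K\rho^2=4r^2$. If $\sum_jQ(h_j)\le G^2\sum_j\|h_j\|^2$, then Lemma 6 with $L=0$ gives
$$\Phi(v_K)\le\frac\delta2+\frac{96q^2}{K^2}\,\delta\le\delta.$$
So whenever line 5 returns a direction $d$, we have
$$\mathbb E\,Q(d)=\frac{\sum_jQ(h_j)}{\sum_j\|h_j\|^2}>G^2.\qquad∎$$

**Lemma 8.** *Algorithm 2 makes at most $\max(1,q)^\beta\log^{O(1)}(q+4)$ calls.*

*Proof.* Let $N(q)$ be the number of calls and $D$ the recursion depth. We show by induction that $N(q)\le2\cdot96^D\max(1,q)^\beta$. The base case makes at most two calls.

Otherwise there are fewer than $2K$ rounds, so $N(q)\le2K(m+N(q'))$.

If $q\le1$, then $K\le14$, $m\le3$ and $q'\le1/2$. So $N(q)\le140$.

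If $q>1$, then $K\le16q$ and $m\le4q^{\beta-1}$. By (6) and (3), $\max(1,q')^\beta\le q^{\beta-1}$. Thus
$$N(q)\le32q\,(4+2\cdot96^{D-1})\,q^{\beta-1}\le2\cdot96^Dq^\beta.$$
Finally, $D=O(\log\log(q+4))$. ∎

### 4.4 The main algorithm

The outermost level uses the same rounds, with two changes. Algorithm 1 now moves the anchor. In addition, every step and every curved direction is removed from $V$ as soon as it is found. These vectors are then mutually orthogonal, so their total curvature is controlled by $\operatorname{tr}Q$.

For a stage with data $c,\Delta$ and $r=\sqrt{2\Delta}$, set
$$\Lambda=\lceil C\ln(2\kappa n)\rceil,\qquad \delta=\frac\Delta8=\frac{r^2}{16},\qquad K=\Big\lceil(3072\,S\Lambda/\delta)^{1/3}+32\sqrt\Lambda\Big\rceil,$$
$$k=2K,\qquad \rho^2=\frac{8\Lambda r^2}k,\qquad G^2=\frac{8S\Lambda}K,\qquad m=\lceil K^{\beta-1}\rceil.$$
We work with $\Phi=J-J(c)+\Delta/2$. In the notation of (5), this means $\Omega=\frac12\|\cdot\|^2-J(c)+\Delta/2$, $L=1$ and $\theta=1$. The tolerance is $\eta=\delta$.

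**Algorithm 3: one stage of accelerated cutting planes.**

1. Set $U=\{0\}$. Start Algorithm 1 with $c,r,k,\Lambda$. The anchor $z$ is always its current mean.
2. Repeat rounds (5). In each round call $\mathrm{Probe}(a^u,1/m,z,\rho,\delta)$ with $V=U^\perp$.
   - On a step $h$, take a serious step and enlarge $U$ by $h$.
   - On a curved direction $d$, enlarge $U$ by $d$.
   - On a certificate $\ell$, return $c$ if $\nabla\ell=0$. Otherwise give $\nabla\ell$ to Algorithm 1.
3. After $K$ serious steps, return $v_K$.
4. After $T=3k\Lambda$ certificates, return $c$.
5. After $K$ curved directions, abort.

**Theorem 9.** *For every decomposable risk, in any dimension, a randomized method finds an $\epsilon$ accurate solution of (1) with probability at least $3/4$, using*
$$\tilde O\big(\kappa^{(1+\sqrt{17})/12}\big)$$
*calls to the value and subgradient oracle of $F$.*

*Proof.* Assume (4). We show that a stage which does not abort returns a point with gap at most $7\Delta/8$. At most $8\ln\kappa\le\Lambda$ stages are then needed.

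*The stage returns $v_K$.* The vectors $h_j$ are mutually orthogonal and have norm at most $2\rho$. Hence
$$\sum_jQ(h_j)\le4\rho^2S,\qquad \sum_j\|h_j\|^2\le4K\rho^2.$$
Since $\rho^2=64\Lambda\delta/K$, Lemma 6 and the choice of $K$ give
$$\Phi(v_K)\le2\delta+\frac{1536\,S\Lambda}{K^3}+\frac{512\,\Lambda\delta}{K^2}\le3\delta.$$
That is, $J(v_K)\le J(c)-\Delta/8$.

*The stage returns $c$.* We claim that $\Phi(w^*)>-\delta$, which means $J(c)-J(w^*)<5\Delta/8$. Every certificate is a minorant of $\Phi$. So the claim is immediate if some certificate has zero gradient.

Otherwise suppose $\Phi(w^*)\le-\delta$. Let $\ell_t$ be the $t$-th certificate, and let $\Pi_t$ be the projection onto $V$ at that time. Then
$$\langle\nabla\ell_t,z_t-w^*\rangle=\ell_t(z_t)-\ell_t(w^*)\ge\rho\|\Pi_t\nabla\ell_t\|+\delta.$$
Positive rescaling of the gradients does not change Algorithm 1, so put
$$g_t=\frac{\delta}{\delta+\rho\|\Pi_t\nabla\ell_t\|}\,\nabla\ell_t.$$
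Then $\langle g_t,z_t-w^*\rangle\ge\delta$ for all $t$. The final subspace $U$ has dimension at most $2K=k$, and
$$\operatorname{dist}(g_t,U)\le\|\Pi_tg_t\|\le\frac\delta\rho=\frac\delta r\sqrt{\frac k{8\Lambda}}.$$

It remains to bound $\|g_t\|$. For large $C$ we have $e^\Lambda\ge4T$, so Lemma 1(i) applies. The vector $\nabla\ell_t$ equals $u$ plus a convex combination of subgradients of $F$. The point $u$ is a convex combination of anchors and accepted points. Using (2), we get
$$\|g_t\|\le1+\|c\|+r\sqrt{7\Lambda}+2\rho\le3+7\sqrt\Lambda\le\frac{e^\Lambda\delta}{20r}$$
for large $C$. This contradicts Lemma 1(ii) with $w=w^*$.

*The stage aborts.* The curved directions of a stage are orthonormal, so their $Q$ values sum to at most $S$. Each has conditional expectation greater than $G^2$. Their expected number is therefore at most $S/G^2=K/(8\Lambda)$.

By Markov's inequality, a stage aborts with probability at most $1/(8\Lambda)$. Together with Lemma 4, the total failure probability is at most $1/4$.

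*The number of calls.* Each call to Probe in Algorithm 3 has difficulty $q=G\rho/(m\delta)$, and
$$\frac{G^2\rho^2}{\delta^2}=\frac{512\,S\Lambda^2}{K^2\delta}\le\Lambda K.$$
So $q\le\sqrt\Lambda\,K^{3/2-\beta}$. By Lemma 8 and (3), a round costs $\tilde O(K^{\beta-1})$ calls, including the $m-1$ calls that build the model.

A stage has at most $2K+6K\Lambda$ rounds. Since $\delta\ge1/(8\kappa)$, we have $K=\tilde O(\kappa^{1/3})$. The total is $\tilde O(K^\beta)=\tilde O(\kappa^{\beta/3})$.

This count does not use (4). If (4) fails and some instruction is undefined, the method simply aborts. ∎

## 5 Application to Regularized Risk Minimization

**Example 1: binary SVMs.** Take $\phi_i(t)=[1-y_it]_+$. Theorem 9 gives $\tilde O(\kappa^{0.427})$ evaluations of the risk and its subgradient. A regularized bias is one more feature.

If the bias is instead minimized out inside the risk, as in [6], the subgradients are $-\frac1n\sum_i\alpha_iy_ix_i$ with $\alpha_i\in[0,1]$. Theorem 2 then applies.

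**Example 2: robust regression.** Absolute deviation, quantile and support vector regression use convex 1-Lipschitz losses. Theorem 9 covers all of them with the same algorithm. The losses may differ between examples and need not be known.

**Example 3: multivariate scores.** For a label loss $\mathcal L$, the risk of Joachims [17] is
$$F(w)=\max_{y'\in\{\pm1\}^n}\Big[\mathcal L(y',y)+\frac1n\sum_i(y_i'-y_i)\langle x_i,w\rangle\Big].$$
It is a multivariate risk for the examples $2x_i$. Theorem 2 therefore gives $\tilde O(\sqrt\kappa)$ calls to loss-augmented inference for every $\mathcal L$, including the $F_1$ loss. No partition function or marginal distribution over labelings is needed.

This rate is optimal over label losses with values in $\{0,1\}$. Take $\lambda=R=1$, and let $k\ge2$ be a power of two. Use each row of a $k\times k$ Hadamard matrix, divided by $\sqrt k$, once with each label. Let $\mathcal L$ equal $1$ on the $k$ labelings $(s_j\sqrt k\,x_{ij})_i$, and $0$ on all others. Then
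$$F(w)=\max\Big\{1+F_s(w),\ \frac1n\sum_i|\langle x_i,w\rangle|\Big\},\qquad F_s(w)=\max_j\frac{s_jw_j}{\sqrt k}.$$
The second branch does not depend on $s$, so an oracle for $F_s$ simulates one for $F$. At $w=-s/k^{3/2}$ the objective equals $1-1/(2k^2)$. Accuracy $\epsilon<1/(2k^2)$ thus forces $F_s(w)<0$, and the proof of Theorem 3 gives $\Omega(k)$ calls.

**Example 4: decaying spectra.** If $\sigma_k\le R^2k^{-a}$, then $k_*\le\kappa^{1/(1+a)}$. If the eigenvalues decay exponentially at a fixed rate, then $k_*=O(\log\kappa)$. In the latter case, Theorem 2 solves every multivariate problem with polylogarithmically many calls, whatever the ambient dimension.

## 6 Discussion

For linear models, the $\Theta(\kappa)$ bound of bundle methods is not a limit of their oracle. The same oracle attains the smoothing rate for all multivariate risks, and improves on it polynomially for decomposable ones.

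These are statements about oracle calls. The constants are large, all cuts are stored, and computing Gaussian means is more expensive than a bundle step. We make no claim about running time in practice.

We have not shown that the exponent in Theorem 9 is optimal. Algorithm 3 uses only $\tilde O(\kappa^{1/3})$ rounds, and the remaining factor is the cost of building and minimizing each model. The exponent $1/3$ is also the one that appears with stronger oracles in [13, 14]. Whether subgradients alone can reach it remains open.

## Appendix A: Facts on Gaussian Measures

**Fact A1** (Grünbaum's inequality for log-concave densities [18]). Every closed halfspace containing the mean of a log-concave probability density on $\mathbb R^p$ has probability at least $1/e$. A Gaussian conditioned on a convex set of positive measure has such a density.

**Fact A2.** Let $\gamma_0=N(0,s^2I)$, and let $B=-B$ be measurable. Then
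$$\gamma_0(w+B)\ge e^{-\|w\|^2/(2s^2)}\,\gamma_0(B).$$
This follows by averaging the densities at $w+h$ and $w-h$, and using $\cosh\ge1$.

**Fact A3.** A standard normal variable $N$ satisfies $\Pr(N\ge t)\le e^{-t^2/2}$ for $t\ge0$. For $0\le t\le1$, it satisfies $0.68\,t\le\Pr(|N|\le t)\le0.8\,t$.
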